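# Exact ReLU Networks for Linear MPC Need Exponentially Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the control law of a linear model predictive controller (MPC) cannot in general be written exactly as a feed-forward ReLU network of polynomial encoding length. For one fixed plant with three states and four inputs, every network with rational weights that equals the horizon-$N$ law takes at least $4^N/2$ bits, whatever its depth. The graph of the same law is a hybrid zonotope with $O(N)$ factors. The obstruction is the common denominator of the feedback gains, and we show that for monotone equilibrium networks it is the only obstruction. We give applications to invertible layers, linear programming, and isotonic regression.

## I. Introduction

Ortiz, Vellucci, Koeln, and Ruths [1] showed that the graph of a ReLU network is a hybrid zonotope [2] with one binary factor per neuron. We answer a question in the opposite direction: does a linear MPC law always have an exact ReLU network whose description is polynomial in the horizon? The answer is no. We also determine which monotone equilibrium networks can be converted exactly into feed-forward networks of polynomial length.

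A linear MPC law is continuous and piecewise affine [3], so some ReLU network equals it [4]. Karg and Lucia [5] proposed deep networks as a way to save memory, since their number of affine regions can grow exponentially with depth. However, the size bounds for the general exact constructions [5], [6] scale with the number of regions. Descriptions with linearly many factors or neurons are available as hybrid zonotopes [7] and as implicit networks [8], but these are not feed-forward. To our knowledge, it was not known whether depth can always close this gap.

Known exponential lower bounds restrict the depth [9], [10] or the signs of the weights [13]. The arithmetic of the weights has been used to prove depth lower bounds, of at most logarithmic order [11], [12]. Hertrich and Sering [14] raised the related question of which piecewise linear functions with strongly polynomial algorithms have small networks. Our main bound puts no restriction on depth, signs, or connections, and it holds for functions computable in polynomial time.

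One feature of the representation in [1] motivates our first example: a set does not distinguish inputs from outputs. Inverting a function is therefore free for a hybrid zonotope, whereas a network must produce the reciprocal of each slope. In MPC, the initial state and a terminal constraint can determine a sign pattern along the horizon. This lets a plant of fixed dimension select among exponentially many slopes. Counting the primes in their denominators gives the lower bound. Alekseev [15] used a count of this kind in proof complexity.

Our main bound measures bits. For arbitrary real weights we prove a tradeoff between depth and the number of neurons. We do not exclude deep networks with few neurons whose weights are irrational or exponentially long.

**Notation:** The ReLU $\phi(v)=\max\{0,v\}$ acts element-wise. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. For an index set $S$, the diagonal matrix $P_S$ has ones on $S$ and zeros elsewhere. We write $\operatorname{clip}(v,r)=\max\{-r,\min\{v,r\}\}$. Logarithms are in base two, and denominators refer to fractions in lowest terms.

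## II. Hybrid Zonotopes

**Definition 1** ([2]). A *hybrid zonotope* with $n_g$ continuous factors, $n_b$ binary factors, and $n_c$ constraints is a set
$$\{G^c\xi^c+G^b\xi^b+c \;:\; \xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b},\ A^c\xi^c+A^b\xi^b=b\},$$
where $b\in\mathbb R^{n_c}$.

Linear maps preserve the triple $(n_g,n_b,n_c)$, and Cartesian products add triples. By [1, Lemma 1], for every $\alpha>0$ the ReLU graph $\Phi=\{(v,\phi(v)):|v|\le\alpha\}$ is a hybrid zonotope with triple $(4,1,2)$.

**Example 1 (Reading a graph backward).** For $M\in\mathbb Q^{n\times n}$, let
$$F(v)=v-M\phi(v).\tag{1}$$
The set $\{(v-Mp,\,v):(v_i,p_i)\in\Phi \text{ for all } i\}$ is a linear image of $\Phi^n$, so it has triple $(4n,n,2n)$. If $F$ is bijective, this set is the graph of $\Psi_M=F^{-1}$ over $F([-\alpha,\alpha]^n)$. It determines $\Psi_M$ everywhere by positive homogeneity. The value $\Psi_M(x)$ solves $v=x+M\phi(v)$, so $\Psi_M$ is called an *equilibrium network*. Feed-forward networks correspond to strictly triangular $M$, but the set has the same complexity for every $M$.

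## III. Hybrid Zonotope Representation as a Neural Network

A *network* is a directed acyclic graph with weighted edges. Each neuron applies $\phi$ to an affine combination of its predecessors. Each output is an affine combination of inputs and neurons. Skip connections are allowed. We write $n_N$ for the number of neurons and $L$ for the largest number of neurons on a path. If all weights and biases are rational, the *length* of the network is the number of nodes plus the total number of binary digits in their numerators and denominators.

Call $\gamma$ a *slope* of a function $f$ if some component satisfies $f_i(x+\theta e)=f_i(x)+\gamma\theta$ for all small $\theta\ge0$. Here $e$ is a vector of zeros and ones, and the segment must lie in the domain of $f$. The *weight* of a path is the product of its edge weights.

**Lemma 1.** *Suppose a network agrees with $f$ on the domain of $f$. Then each slope of $f_i$ is the sum of the weights of a set of paths from the inputs to output $i$. If the network is rational, its length is at least the logarithm of the least common denominator of the slopes of $f$.*

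*Proof.* Along the segment, every pre-activation is piecewise affine in $\theta$. On some subinterval, each one is therefore positive throughout or nonpositive throughout. By the chain rule, $\gamma$ is the total weight of the paths to output $i$ that start at an input $j$ with $e_j=1$ and pass only through positive neurons.

In the rational case, let $D$ be the product of the denominators of all edge weights. A path uses each edge at most once, so $D\gamma$ is an integer for every slope $\gamma$. The length is at least $\log D$. ∎

**Lemma 2.** *Let $n\ge2$ and let $f$ be a scalar function on a subset of $\mathbb R^d$. Suppose every odd positive integer below $2^{n+1}$ is the denominator of some slope of $f$. Then every rational network for $f$ has length at least $2^n$. Every network for $f$ with real weights satisfies*
$$d\,(1+n_N/L)^L\ \ge\ 2^n/(n+1)^2.\tag{2}$$

*Proof.* Let $D_n$ be the least common multiple of the odd positive integers below $2^{n+1}$, so that $\operatorname{lcm}(1,\dots,2^{n+1}-1)=2^nD_n$. Nair [20] proved that $\operatorname{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$. Hence
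$$\log D_n\ge2^{n+1}-1-n\ge2^n,$$
and Lemma 1 gives the first claim.

Let $p_1,\dots,p_m$ be the odd primes below $2^{n+1}$. The number $D_n$ is a product of $m$ prime powers, each below $2^{n+1}$, so $m\ge2^n/(n+1)$. Choose a slope $\gamma_i$ with denominator $p_i$. A nontrivial combination of the $\gamma_i$ with coefficients in $\{-1,0,1\}$ has some $p_i$ in its denominator and is thus nonzero. It follows that the $2^m$ subset sums of the $\gamma_i$ are distinct.

Suppose the network has $K$ paths from the inputs to the output. By Lemma 1, each subset sum is a combination of the $K$ path weights with coefficients in $\{0,\dots,m\}$. Therefore $2^m\le(m+1)^K$, and $K\ge m/(n+1)\ge 2^n/(n+1)^2$.

Finally, group the neurons into layers of sizes $n_1,\dots,n_L$ by their longest distance from the inputs. A path selects one input and at most one neuron per layer. Thus $K\le d\prod_\ell(1+n_\ell)\le d(1+n_N/L)^L$. ∎

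We apply these bounds to Example 1. Following [16], [17], call $M$ *monotone* if it is given together with a positive diagonal rational matrix $\Lambda$ such that $\Lambda(I-M)$ has a positive definite symmetric part. With $p=\phi(v)$, the equation $F(v)=x$ is equivalent to
$$p\ge0,\qquad (I-M)p-x\ge0,\qquad p^\top\Lambda\big((I-M)p-x\big)=0,\tag{3}$$
and $v=x+Mp$. A linear complementarity problem with a positive definite matrix has exactly one solution [18], so $F$ is bijective. For rational $x$, minimizing the last expression in (3) subject to the two inequalities is a convex quadratic program. Such programs can be solved exactly in polynomial time [19].

**Theorem 1.** *Let $n\ge2$, $a=(2^{-1},\dots,2^{-n})^\top$, and $M=-\mathbf 1a^\top$. Then $M$ is monotone, and every rational network for the first component of $\Psi_M$ has length at least $2^n$. Every network for it with real weights satisfies (2) with $d=n$.*

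*Proof.* With $\Lambda=\operatorname{diag}(a)$, the matrix $\Lambda(I-M)=\Lambda+aa^\top$ is positive definite.

Fix $S\subseteq\{1,\dots,n\}$ and put $a_S=\sum_{i\in S}a_i$. Let $v$ have entries $1$ on $S$ and $-1$ elsewhere. For small $\theta$,
$$F\Big(v+\frac{\theta}{1+a_S}\mathbf 1\Big)=F(v)+\theta\mathbf 1.$$
So $1/(1+a_S)=2^n/q$ is a slope of the first component of $\Psi_M$, where $q=2^n(1+a_S)$. As $S$ varies, $q$ takes every integer value in $[2^n,2^{n+1})$. The denominator of $2^n/q$ is the odd part of $q$. Every odd positive integer below $2^{n+1}$ is the odd part of one such $q$, so Lemma 2 applies. ∎

We next show that denominators are the only obstacle. On the orthant whose nonnegative coordinates are indexed by $S$, the map $F$ has matrix $J_S=I-MP_S$. This matrix is invertible because $F$ is injective. Let $\Delta(M)$ be the least common denominator of the entries of all the matrices $J_S^{-1}$.

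**Theorem 2.** *Let $M$ be monotone and let $\lambda$ be the bit length of $(M,\Lambda)$. The minimum length of a rational network equal to $\Psi_M$ on $\mathbb R^n$ is at least $\log\Delta(M)$ and at most a fixed polynomial in $\lambda+\log\Delta(M)$.*

The network performs $n+1$ Newton steps. Each step rounds the problem at the scale of the current residual and resolves at least one more sign, in the spirit of Tardos [21]. The rounding uses bit extraction [22] and a median over shifted copies, an idea from [23].

*Proof.* Every entry of every $J_S^{-1}$ is a slope of $\Psi_M$, so Lemma 1 gives the lower bound.

Choose a power of two $\kappa\ge2$ that bounds $\|M\|$ and all $\|J_S\|$ and $\|J_S^{-1}\|$. By Cramer's rule, $\log\kappa$ can be taken polynomial in $\lambda$. Each of $F$ and $\Psi_M$ is linear on finitely many closed convex cones covering $\mathbb R^n$, so both are $\kappa$-Lipschitz. Fix $x$ and let $v=\Psi_M(x)$. We describe one round, which replaces an estimate $\hat v$ by an estimate $\hat v'$.

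*Step 1: reduction to the scale of the residual.* Compute
$$r=\|x-F(\hat v)\|,\qquad \rho=r/\kappa^5,\qquad c=\operatorname{clip}(\hat v,2\kappa r),\qquad g=F(c)+x-F(\hat v).$$
Assume for now that $r>0$. Put $c^*=c+v-\hat v$ and note that $\|v-\hat v\|\le\kappa r$.

If $|\hat v_i|\le2\kappa r$, then $c_i=\hat v_i$ and $c_i^*=v_i$. Otherwise $\hat v_i,v_i,c_i,c_i^*$ all have the same sign, and $|c_i^*|\ge\kappa r>\kappa\rho$. In both cases $\phi(c_i^*)-\phi(c_i)=\phi(v_i)-\phi(\hat v_i)$. Hence
$$g=F(c^*),\qquad \|g\|\le3\kappa^2r=3\kappa^7\rho.$$

*Step 2: the Newton step.* Define
$$\tau=\max\{|v_i|:|v_i|\le\kappa\rho\},$$
with $\tau=0$ if the set is empty. Let $k\in\mathbb Z^n$ satisfy $\|\rho k-g\|\le\rho$, and let $S=\{i:\Psi_M(k)_i>0\}$. By homogeneity and the Lipschitz bound, $\|\rho\Psi_M(k)-c^*\|\le\kappa\rho$. So $S$ records the correct sign of $c_i^*$ whenever $|c_i^*|>\kappa\rho$. For every other index, Step 1 gives $c_i^*=v_i$. Thus $\|P_Sc^*-\phi(c^*)\|\le\tau$, and
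$$\|J_S^{-1}g-c^*\|=\big\|J_S^{-1}M\big(P_Sc^*-\phi(c^*)\big)\big\|\le\kappa^2\tau.\tag{4}$$

*Step 3: implementation with ReLUs.* Represent the Boolean values by $0$ and $\rho$. Negation is $\beta\mapsto\rho-\beta$ and conjunction is $(\beta,\beta')\mapsto\phi(\beta+\beta'-\rho)$, so Boolean circuits can be simulated at this scale.

Let $2^B=8\kappa^7$. We run $2n+1$ copies of the following procedure, indexed by $j=0,\dots,2n$. For each coordinate $i$, start from
$$t=g_i+\Big(4\kappa^7+\frac{j}{2n+1}\Big)\rho\ \in\ [0,2^B\rho).$$
For $b=B-1,\dots,0$, set
$$\beta_b=\min\big\{\rho,\ \phi\big((2n+1)(t-2^b\rho)+\rho\big)\big\},\qquad t\leftarrow t-2^b\beta_b.$$
We have $\beta_b=\rho$ if $t/\rho\ge2^b$, and $\beta_b=0$ if $t/\rho\le2^b-1/(2n+1)$. So the $\beta_b$ encode the binary digits of the initial value of $\lfloor t/\rho\rfloor$, unless the fractional part of $t/\rho$ exceeds $2n/(2n+1)$.

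For each $i$, this exception occurs in at most one copy. At least $n+1$ copies are therefore correct in every coordinate. Subtracting $4\kappa^7$ from the integers extracted in such a copy gives a vector $k$ with $\|\rho k-g\|\le\rho$.

In each copy, apply a Boolean circuit that computes $S$ from $k$. The circuit outputs the binary digits of the positive and negative parts of the integer matrix $\Delta(M)J_S^{-1}$. This computation takes polynomial time, so the circuit has size polynomial in $\lambda+\log\Delta(M)$.

For a digit $\beta\in\{0,\rho\}$, the value $\operatorname{clip}(g_i,2^B\beta)$ is $0$ or $g_i$, respectively. Linear combinations of these values with fixed weights $\pm2^l/\Delta(M)$ therefore give $J_S^{-1}g$ exactly in each correct copy.

Let $\bar c$ be the coordinate-wise median of the $2n+1$ results, computed by a sorting network. A majority of the results satisfy (4), so $\|\bar c-c^*\|\le\kappa^2\tau$. The round returns $\hat v'=\hat v-c+\bar c$, and
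$$\|\hat v'-v\|\le\kappa^2\tau.\tag{5}$$
If $r=0$, then $\hat v=v$ and $\rho$, $c$, $g$ all vanish. The procedure has no bias terms, so $\bar c=0$ and $\hat v'=v$.

*Step 4: termination.* If $\tau=0$, then $\hat v'=v$ by (5). Otherwise the next residual satisfies $r'\le\kappa^3\tau$, so
$$\kappa\rho'\le\tau/\kappa<\tau\le\kappa\rho.$$
The number of indices with $0<|v_i|\le\kappa\rho$ then strictly decreases. Starting from $\hat v=0$, the estimate therefore equals $v$ after $n+1$ rounds.

Each round uses polynomially many linear combinations, minima, and maxima, with coefficients of polynomial bit length. All of these operations can be built from ReLUs, which proves the upper bound. ∎

## IV. Exact Neural Network Representation of Linear MPC

The function in Theorem 1 has a growing number of inputs. We now produce the same denominators with a fixed plant. The state is $x=(s,t,z)$, the input is $u\in\mathbb R^4$, and
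$$s^+=u_2,\qquad t^+=16t-8u_1-2u_2-5,\qquad z^+=\tfrac14(5z+2u_3+u_4).\tag{6}$$
All seven variables are restricted to $[-2,2]$, and in addition
$$2|s|-1\le u_1,\qquad 2|u_1|-1\le u_2,\qquad u_3-z\le s,\qquad u_4-z\le u_1.\tag{7}$$
These constraints define a polytope whose interior contains the equilibrium $x^*=(\frac12,\frac23,0)$, $u^*=(\frac12,\frac12,0,0)$. The stage cost is
$$(s-\tfrac12)^2+(t-\tfrac23)^2+(u_1-\tfrac12)^2+(u_2-\tfrac12)^2+24z^2+10u_3^2+5u_4^2+(2u_3+u_4)^2.\tag{8}$$
The controller minimizes the sum of (8) over steps $0,\dots,N-1$, subject to the constraints at these steps and to $x_N=x^*$. Let $\mu_N(x_0)$ be the first input of the unique optimal sequence.

In deviations from $(x^*,u^*)$, this is a standard MPC problem with a terminal equality constraint. The plant is linear and controllable, the cost has $Q\succ0$ and $R\succ0$, and none of the data depend on $N$.

The graph of $\mu_N$ is a hybrid zonotope with $O(N)$ factors and constraints, as in [7]. Indeed, each slack and multiplier pair in the optimality conditions has the form $(\phi(v)-v,\phi(v))$, which is a linear image of $\Phi$. Choosing basic multipliers shows that the bound $\alpha$ needs only polynomially many bits.

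The next lemma shows that the initial state can force any sign pattern along the horizon. It uses the identity between the tent map and the parabola that underlies [24], with the folds relaxed to inequalities as in [25]. To state it, write the state and input at step $k$ as
$$x_k=(s_{2k},t_{2k},z_k),\qquad (s_{2k+1},\ s_{2k+2},\ z_k+w_{2k},\ z_k+w_{2k+1}),$$
respectively, and put $t_{2k+1}=4t_{2k}-2s_{2k+1}-1$. For $0\le j<2N$ and $0\le k<N$, conditions (6) and (7) become
$$s_{j+1}\ge2|s_j|-1,\qquad t_{j+1}=4t_j-2s_{j+1}-1,\tag{9}$$
$$w_j\le s_j,\qquad z_{k+1}=2z_k+\tfrac14(2w_{2k}+w_{2k+1}).\tag{10}$$

For $S\subseteq\{0,\dots,2N-1\}$, set $\sigma_{2N}=\frac12$ and define backward
$$\sigma_j=\pm\tfrac12(1+\sigma_{j+1}),$$
with the plus sign exactly when $j\in S$. By induction, $0<|\sigma_j|<1$ for all $j$.

**Lemma 3.** *Let $s_0=\sigma_0$ and $t_0=\sigma_0^2+\frac5{12}4^{-2N}$. Then the only solution of (9) with $(s_{2N},t_{2N})=(\frac12,\frac23)$ is*
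$$s_j=\sigma_j,\qquad t_j=\sigma_j^2+\tfrac5{12}4^{j-2N}.$$

*Proof.* We have $\sigma_{j+1}=2|\sigma_j|-1$, and hence $\sigma_{j+1}^2=4\sigma_j^2-2\sigma_{j+1}-1$. So the stated sequence is a solution.

For any solution, put $V_j=t_j-2\sigma_js_j+\sigma_j^2$. Substituting (9) and $1+\sigma_{j+1}=2|\sigma_j|$ gives
$$4V_j-V_{j+1}=4|\sigma_j|\big(s_{j+1}+1-2\operatorname{sgn}(\sigma_j)s_j\big)\ \ge\ 0.$$
The boundary conditions give $4^{2N}V_0=\frac5{12}=V_{2N}$, so all these inequalities are equalities. Thus $s_{j+1}=2\operatorname{sgn}(\sigma_j)s_j-1$. By induction $s_j=\sigma_j$, and (9) then determines $t_j$. ∎

**Theorem 3.** *For $N\ge2$, every rational network that agrees with $\mu_N$ on its feasible set has length at least $4^N/2$. The minimum length is $2^{\Theta(N)}$.*

*Proof.* Put $n=2N-1$ and fix $S\subseteq\{0,\dots,n\}$ with $0\in S$. Choose $(s_0,t_0)$ as in Lemma 3 and let $z_0$ vary. By that lemma, the sequences $s_j$ and $t_j$ are the same for every feasible trajectory, and they lie in $[-2,2]$. The first four terms of (8) therefore contribute a constant.

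The remaining terms satisfy the identity
$$24z^2+10u_3^2+5u_4^2+(2u_3+u_4)^2=10(u_3-z)^2+5(u_4-z)^2+16\big((z^+)^2-z^2\big).$$
The last term telescopes to $-16z_0^2$. Write $k(j)=\lfloor j/2\rfloor$, and let $\nu_j=2$ for even $j$ and $\nu_j=1$ for odd $j$. Ignoring the bounds $[-2,2]$ for the moment, (10) and $z_N=0$ reduce the MPC problem to
$$\min\ \sum_j\nu_jw_j^2\quad\text{subject to}\quad w_j\le\sigma_j,\qquad \sum_j2^{-k(j)}\nu_jw_j=-8z_0.\tag{11}$$

For a real parameter $y$, define $w_j(y)=\min\{\sigma_j,-2^{-k(j)}y\}$. Define $z_0(y)$ by the equality in (11). The vector $w(y)$ minimizes
$$\sum_j\nu_jw_j^2+2y\sum_j2^{-k(j)}\nu_jw_j$$
subject to $w_j\le\sigma_j$. The second sum is constant on the feasible set of (11), so $w(y)$ solves (11) for $z_0=z_0(y)$.

Now let $|y|<\min_j|\sigma_j|$. Then $w_j(y)=-2^{-k(j)}y$ for $j\in S$, and $w_j(y)=\sigma_j$ otherwise. In particular $|w_j|<1$, and (10) gives $|z_k|\le\frac12|z_{k+1}|+\frac38$. Since $z_N=0$, we get $|z_k|\le\frac34$ for all $k$. The ignored bounds therefore hold, and $w(y)$ gives the MPC optimum.

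Since $4^{-k(j)}\nu_j=2^{1-j}$,
$$z_0(y)=z_0(0)+\frac y4\sum_{j\in S}2^{-j}=z_0(0)+\frac{q\,y}{2^{n+2}},\qquad q=\sum_{j\in S}2^{n-j}.$$
The third component of $\mu_N$ is $z_0+w_0=z_0-y$. Its slope in the direction $(0,0,1)$ is
$$1-2^{n+2}/q.$$
The denominator of this number is the odd part of $q$. As $S$ varies, $q$ takes every integer value in $[2^n,2^{n+1})$. Lemma 2 gives length at least $2^n=4^N/2$.

For the upper bound, there are $2^{O(N)}$ active sets. So $\mu_N$ has $2^{O(N)}$ affine pieces, each with coefficients of polynomial bit length. A continuous piecewise affine function on a convex domain is a maximum of minima of its pieces [26]. One minimum is needed for each cell cut out by the pairwise comparisons of the pieces. In $\mathbb R^3$ there are $2^{O(N)}$ such cells, which gives a network of length $2^{O(N)}$. ∎

At $N=20$ the lower bound is already 64 GiB. By continuity, it also applies to networks required to be exact only on the interior of the feasible set. Sharing weights across layers does not avoid exponential growth, because every odd prime below $4^N$ must divide the denominator of some stored weight.

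## V. Applications & Demonstrations

### A. Invertible Residual Layers

The map in Theorem 1 is $F(v)=v+\mathbf 1a^\top\phi(v)$, a residual layer with $n$ neurons and $\|\mathbf 1a^\top\|<1$. By (2), an exact inverse of any fixed depth $L$ needs $2^{\Omega(n/L)}$ neurons, even with real weights. An exact inverse with polynomially many neurons needs depth $\Omega(n/\log n)$. The total number of regions cannot detect this gap, since $F$ and $F^{-1}$ both have $2^n$ regions.

Exactness is essential here. The inverse is $x-h(x)\mathbf 1$, where $y=h(x)$ solves
$$y=\sum_ia_i\,\phi(x_i-y).\tag{12}$$
Replacing $y$ by the average of the two sides of (12) is a contraction with factor $\frac12$. So $O(n\log(1/\varepsilon))$ neurons suffice for accuracy $\varepsilon$ on the unit cube.

### B. Linear Programs with Few Constraints

The right side of (12) equals $\max_S\sum_{i\in S}a_i(x_i-y)$. Hence
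$$h(x)=\max_S\frac{\sum_{i\in S}a_ix_i}{1+a_S}=\max\big\{x^\top\pi:\ 0\le\pi_i\le a_i(1-\mathbf 1^\top\pi)\text{ for all } i\big\}.$$
For the second equality, the feasible points are $\pi_i=a_i\theta_i/(1+a^\top\theta)$ with $\theta\in[0,1]^n$, and a linear-fractional function attains its maximum over the cube at a vertex.

This is the optimal revenue in assortment planning under a multinomial logit model [27]. It can be evaluated by sorting, because $S=\{i:x_i>h(x)\}$ is optimal. Its slopes along $\mathbf 1$ are $1-2^n/q$, so Lemma 2 applies.

Thus a linear program with $2n$ inequalities and a strongly polynomial algorithm has a value function that needs network length $2^n$. The first formula for $h$ shows that this is tight up to a polynomial factor. This gives a negative answer to the version of the question in [14] in which size counts the bits of the weights.

### C. Isotonic Regression on Trees

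Theorem 2 also gives small networks. Let $E$ be the edge-by-node incidence matrix of an arbitrarily oriented tree on $m$ nodes. Consider the Euclidean projection of $x$ onto $\{\theta:E\theta\ge0\}$. Its optimality conditions are (3) with $M=I-EE^\top$, $\Lambda=I$, and input $-Ex$. The projection equals
$$x+E^\top\phi\big(\Psi_M(-Ex)\big).$$
Each $J_S$ is an integer matrix with determinant $\det(E_SE_S^\top)$, where $E_S$ consists of the rows in $S$. By the Cauchy–Binet formula, this determinant is the product of the component sizes of the forest $S$, which divides $m!$. Hence $\Delta(M)$ divides $m!$, and the projection has an exact ReLU network of length polynomial in $m$.

## VI. Conclusions

Hybrid zonotopes can describe continuous functions exponentially more concisely than rational feed-forward ReLU networks. The gap already occurs for the MPC law of a fixed three-state plant and for the inverse of a single residual layer. For monotone equilibrium networks, a feed-forward network of polynomial length exists exactly when the slopes have a common denominator of polynomial bit length.

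Two questions remain. One is whether the function $h$ needs superpolynomially many neurons when both the depth and the real weights are unrestricted. The other is whether Theorem 2 extends to MPC problems whose multipliers are not unique.
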